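# The dimension of linearity cones in linear semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value of a linear semi-infinite program in $n$ variables, as a function of the cost vector, is linear on each cone of a canonical partition of its domain. This paper bounds the dimension of these cones from below. Suppose that the constraint system is locally Farkas–Minkowski and that its gradients form a set of zero $m$-dimensional Hausdorff measure, where $m$ is a positive integer. Then almost every cost with finite optimal value lies in a cone of dimension at least $\lceil n/m\rceil$, and it has an optimal partition which persists on a neighborhood in that cone. For Lipschitz data on any compact metric index set of finite non-integer Hausdorff dimension $\delta$, the bound with $m=\lceil\delta\rceil$ is best possible, so that only the integer part of $\delta$ matters. For $\alpha$-Hölder data on an interval, under the Slater condition, the best bound is $\lceil n/(1+\lfloor 1/\alpha\rfloor)\rceil$. For $n\ge3$, the null set of exceptional costs can have Hausdorff dimension $n$, even for Lipschitz data on an index set of Hausdorff dimension zero.

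**Key words** Sensitivity analysis, linear semi-infinite programming, linearity cone, optimal partition, Hausdorff measure, mixed Monge–Ampère measure.

## 1 Introduction

Given the constraints of a linear semi-infinite programming (LSIP) problem, we ask in how many independent directions a typical cost vector can be perturbed so that the optimal value changes linearly. Goberna, Terlaky and Todorov [7] proved that each nonzero cost $c$ with finite optimal value belongs to a largest relatively open convex cone $C_c$ on which the optimal value is linear, its *linearity cone*. They also showed that common optimal partitions certify linearity. The strength of these results depends on the size of $C_c$. In ordinary linear programming, $C_c$ is open for almost every such $c$, whereas in [7, Example 6] it is a single ray for an open set of costs. We obtain a sharp lower bound for $\dim C_c$ in terms of the size of the index set.

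The closest earlier bound known to us comes from counting parameters. If the gradients of the constraints form a set of upper box dimension $\delta$, then the combinations of $p$ gradients form a set of dimension at most $p(1+\delta)$. Hence almost every cost requires at least $n/(1+\delta)$ gradients. For smooth data this is the lower bound for Carathéodory numbers of di Dio and Schmüdgen [3, Proposition 23 and Theorem 27]. Generic strict complementarity [13] gives no information on $\dim C_c$, and the generic uniqueness theory of [6] perturbs the constraints as well as the cost. On the geometric side, the measure of the union of the low-dimensional faces of a convex body is surveyed in [10], and the study of the fractal dimensions of such unions is proposed in [15].

We show that $\delta$ can be replaced by its integer part, and box dimension by Hausdorff dimension. Nothing is gained for Lipschitz data on a cube, where the count is already sharp, but otherwise the difference can be large. The count yields a strongly unique solution for almost every cost when $\delta<1/(n-1)$, while our bound yields it as soon as the set of gradients has zero length. For $n=30$ and Hölder data on $[0,1]$ with a Slater point, the count gives $\dim C_c\ge11$ at exponent $0.51$. The correct bound is $15$ for all exponents in $]1/2,1]$, and it drops to $10$ at exponent $1/2$. A better dimension count cannot give this result: at exponent $0.51$, the costs with $\dim C_c\le 11$ can form a set of Hausdorff dimension $30$.

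We use the model of [7]. For $z\in\mathbb R^n$, the primal problem is

$$\begin{array}{lll}P(z):&\text{Inf}&z'x\\&\text{s.t.}&a_t'x\ge b_t,\ t\in U,\\&&a_t'x=b_t,\ t\in V,\end{array}$$

where $T=U\cup V$ is a disjoint union and the feasible set satisfies $\emptyset\ne F\ne\mathbb R^n$. The optimal value $v(z)$ is concave, upper semicontinuous and positively homogeneous, and $\operatorname{dom}v$ is the cone where it is finite. For $x\in F$, let $T(x)$ be the set of active indices, and put

$$A(x):=\operatorname{cone}\{a_t,\ t\in T(x);\ -a_t,\ t\in V\},\qquad Q(x):=\{z\mid z'x=v(z)\}.$$

Thus $Q(x)$ is the cone of costs for which $x$ is optimal, and $A(x)\subset Q(x)$. The system is *locally Farkas–Minkowski* (LFM) if $A(x)=Q(x)$ for all $x\in F$. This holds if $V=\emptyset$, $T$ is compact, the data are continuous, and there is a Slater point, that is, a point satisfying all the constraints strictly [5, Chapter 5]. The solution $x$ of $P(c)$ is strongly unique exactly when $c\in\operatorname{int}Q(x)$.

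Suppose that $x\in F$ and $z=\sum_t\lambda_ta_t$, where $\lambda$ has finite support contained in $T(x)$ and is nonnegative on $U$. Then the sets

$$B=U\setminus T(x),\qquad N=\{t\in U\mid\lambda_t>0\},\qquad Z=U\setminus(B\cup N)$$

form an *optimal partition* of $P(z)$.

We write $\operatorname{rint}$ for the relative interior, $\mathbb B$ for the closed unit ball, $\mathcal H^m$ for Hausdorff measure and $\dim_H$ for Hausdorff dimension. Unless another measure is specified, "null" and "almost every" refer to Lebesgue measure, denoted by $\operatorname{vol}$.

Section 2 contains three lemmas on convex functions. Section 3 proves the lower bound, in a weighted form, and relates it to optimal partitions. Section 4 shows that the bound is sharp, and Section 5 examines the exceptional set. Section 6 shows that there is no analogous bound for right-hand-side perturbations. Section 7 summarizes the results and what they leave open.

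## 2 Subdifferential images of convex functions

The convex functions in this section are finite on $\mathbb R^n$. The *Monge–Ampère measure* of $\varphi$ is the Radon measure $\mu_\varphi(X):=\operatorname{vol}\partial\varphi(X)$. Its polarization is the *mixed Monge–Ampère measure*

$$\mu(\varphi_1,\dots,\varphi_n):=\frac1{n!}\sum_{\emptyset\ne J\subset\{1,\dots,n\}}(-1)^{n-|J|}\mu_{\sum_{i\in J}\varphi_i}.$$

We need the following standard properties (see [14] and [12]).

**(M1)** The mixed measure is nonnegative and symmetric, it is additive and positively homogeneous in each argument, and $\mu(\varphi,\dots,\varphi)=\mu_\varphi$.

**(M2)** Its restriction to an open set depends only on the restrictions of the functions, and adding constants does not change it. Locally uniform convergence of the functions implies weak convergence of the measures.

**(M3)** If the conjugates satisfy $\operatorname{dom}\varphi_i^*\subset D_i$, with $D_i$ compact and convex, then the total mass is at most the mixed volume $\operatorname{MV}(D_1,\dots,D_n)$.

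For (M3), note that $\mu_\varphi(\mathbb R^n)=\operatorname{vol}\operatorname{dom}\varphi^*$ and $\operatorname{dom}(\varphi+\chi)^*=\operatorname{dom}\varphi^*+\operatorname{dom}\chi^*$. So the total mass is the mixed volume of the closures of the sets $\operatorname{dom}\varphi_i^*$, and mixed volumes are monotone [16]. An argument followed by $[j]$ is repeated $j$ times.

The map $x\mapsto\partial\varphi(x)$ is Borel for the Hausdorff metric, because the directional derivatives $\varphi'(x;d)$ are upper semicontinuous in $x$. By Lusin's theorem, given a Radon measure and finitely many convex functions, every Borel set is, up to a set of measure zero, a countable disjoint union of compact sets on which their subdifferentials are continuous.

The first lemma uses a device familiar from pluripotential theory (cf. [1]).

**Lemma 1** *Let $\varphi_i\le\chi_i$, $i=1,\dots,n$, be convex functions, and let $X$ be a Borel set on which $\varphi_i=\chi_i$ for all $i$. Then*

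$$\mu(\varphi_1,\dots,\varphi_n)(X)\le\mu(\chi_1,\dots,\chi_n)(X).$$

**Proof:** By inner regularity we can assume that $X$ is compact. For $\varepsilon>0$, the function $\chi_i^\varepsilon:=\max\{\chi_i,\varphi_i+\varepsilon\}$ equals $\varphi_i+\varepsilon$ on a neighborhood of $X$, and it tends uniformly to $\chi_i$ as $\varepsilon\downarrow0$. By (M2) and the compactness of $X$,

$$\mu(\varphi_1,\dots,\varphi_n)(X)=\limsup_{\varepsilon\downarrow0}\mu(\chi^\varepsilon_1,\dots,\chi^\varepsilon_n)(X)\le\mu(\chi_1,\dots,\chi_n)(X).\qquad\square$$

A set $\Gamma\subset\mathbb R^n\times\mathbb R^n$ is *monotone* if $(y-\tilde y)'(x-\tilde x)\ge0$ for all $(x,y),(\tilde x,\tilde y)\in\Gamma$. The next lemma says that monotone translations of the subdifferentials do not lose volume. Its proof by finite approximation is in the spirit of [2].

**Lemma 2** *Let $\varphi$ be convex, let $\Gamma$ be nonempty, compact and monotone, and let $X$ be its projection on the first factor. Then the compact set*

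$$W:=\{z+y\mid(x,y)\in\Gamma,\ z\in\partial\varphi(x)\}$$

*satisfies $\operatorname{vol}W\ge\mu_\varphi(X)$.*

**Proof:** Take nonempty finite sets $X_1\subset X_2\subset\cdots\subset X$ with dense union. For each $x$ in this union, fix $y(x)$ with $(x,y(x))\in\Gamma$. For $x\in X_j$, let $P_j(x)$ be the set of those $z\in\partial\varphi(X)$ for which $x$ maximizes $z'(\cdot)-\varphi(\cdot)$ on $X_j$. For each $j$, these compact sets cover $\partial\varphi(X)$.

Let $x\ne\tilde x$ in $X_j$, $z\in P_j(x)$ and $\tilde z\in P_j(\tilde x)$. Adding the two maximality inequalities gives $(z-\tilde z)'(x-\tilde x)\ge0$, and so

$$\big(z+y(x)-\tilde z-y(\tilde x)\big)'(x-\tilde x)\ge0.$$

Thus $P_j(x)+y(x)$ and $P_j(\tilde x)+y(\tilde x)$ can meet only within a hyperplane. Consequently $W_j:=\bigcup_{x\in X_j}(P_j(x)+y(x))$ has volume at least $\mu_\varphi(X)$.

Now consider points $z^j+y(x^j)\in W_j$, with $z^j\in P_j(x^j)$, for infinitely many $j$. Along a subsequence, $z^j\to z\in\partial\varphi(X)$ and $(x^j,y(x^j))\to(x,y)\in\Gamma$. By density, $x$ maximizes $z'(\cdot)-\varphi(\cdot)$ on $X$. Since $z\in\partial\varphi(X)$, this maximum is global. Hence $z\in\partial\varphi(x)$ and $z+y\in W$. It follows that every open neighborhood of $W$ contains $W_j$ for large $j$, which proves the inequality. □

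The third lemma is known; it is a form of the negligibility of the relative boundaries of faces ([9], [2]). We include the short deduction from Lemma 2.

**Lemma 3** *If $\varphi$ is convex and $X$ is Borel, then almost every point of $\partial\varphi(X)$ belongs to $\operatorname{rint}\partial\varphi(x)$ for some $x\in X$.*

**Proof:** By Lusin's theorem for $\mu_\varphi$, we can assume that $X$ is compact and that $\partial\varphi$ is continuous on it. The Steiner point $s(x)$ of $\partial\varphi(x)$ is then continuous on $X$, and it lies in $\operatorname{rint}\partial\varphi(x)$ [16]. For $0<\varepsilon<1$, apply Lemma 2 to $(1-\varepsilon)\varphi$ and $\Gamma=\{(x,\varepsilon s(x))\mid x\in X\}$. We obtain a compact subset of $\bigcup_{x\in X}\operatorname{rint}\partial\varphi(x)$ of volume at least $(1-\varepsilon)^n\operatorname{vol}\partial\varphi(X)$. Let $\varepsilon\downarrow0$. □

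## 3 Linearity cones and optimal partitions

**Lemma 4** *If $x\in F$ and $0\ne c\in\operatorname{rint}Q(x)$, then $C_c=\operatorname{rint}Q(x)$.*

**Proof:** Since $v$ is linear on $Q(x)$, we have $\operatorname{rint}Q(x)\subset C_c$. The function $z\mapsto z'x-v(z)$ is affine and nonnegative on the relatively open set $C_c$, and it vanishes at $c$. So it vanishes on $C_c$, that is, $C_c\subset Q(x)$. The two cones therefore have the same span, and $C_c$ is open in it. □

We call positive integers $m_t$, $t\in T$, *admissible weights* if

$$\mathcal H^m(\{a_t\mid m_t=m\})=0\quad\text{for every }m=1,2,\dots$$

This condition does not involve $b$. For example, let $a$ be Hölder on $T=[0,1]$ with exponent greater than $1/2$. Then we can give weight $1$ to the endpoints and weight $2$ to the interior points, as in the classical count of zeros for Chebyshev systems.

The following is the main result. It makes no regularity assumption on the constraint system.

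**Proposition 1** *Let $m_t$, $t\in T$, be admissible weights. For almost every $c\in\operatorname{dom}v$, the problem $P(c)$ has a unique optimal solution $x$, one has $C_c=\operatorname{rint}Q(x)$, and*

$$\sum_{t\in J}m_t\ge n\tag{1}$$

*for every finite set $J\subset T(x)$ such that $\operatorname{span}\{a_t,\ t\in J\}=\operatorname{span}Q(x)$.*

**Proof:** For a compact convex set $D$ with $0\in D\subset\mathbb B$, define

$$\psi_D(x):=\max_{z\in D}\{v(z)-z'x\},\qquad\psi:=\psi_{\mathbb B}.$$

These functions are finite and convex, they vanish on $F$, and $0\le\psi_D\le\psi$. The conjugate of $\psi_D$ equals $-v(-\,\cdot)$ on $-D$ and $+\infty$ elsewhere. Hence

$$\operatorname{dom}\psi_D^*\subset-D,\qquad\partial\psi_D(x)=-(D\cap Q(x))\quad\text{for }x\in F.\tag{2}$$

Almost every $c\in\operatorname{dom}v$ is an interior point of $\operatorname{dom}v$ at which $v$ is differentiable, and then $P(c)$ has a unique solution $x$. Lemma 3, applied to $\psi$ and $F$, shows together with (2) and homogeneity that $c\in\operatorname{rint}Q(x)$ for almost every such $c$. By Lemma 4, it remains to prove (1).

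*The points where (1) fails.* Put

$$G_m:=\{a_t/\|a_t\|\mid m_t=m,\ a_t\ne0\}.$$

Normalization is locally Lipschitz away from the origin, so $\mathcal H^m(G_m)=0$. For $K\in\mathbb N$, let $L_K$ be the set of those $x\in F$ for which there are $p\ge1$, positive integers $k_1,\dots,k_p$ with sum less than $n$, and vectors $u_l\in G_{k_l}\cap Q(x)$ such that

$$\mathbb B\cap Q(x)\subset K\sum_{l=1}^p[-u_l,u_l].\tag{3}$$

If $Q(x)\ne\{0\}$ and (1) fails at $x$ for some $J$, then $x\in L_K$ for some $K$. We shall prove that each $L_K$ is contained in Borel sets of arbitrarily small $\mu_\psi$-measure. By (2) and homogeneity, the cones $Q(x)$, $x\in\bigcup_KL_K$, then have a null union, as required.

*Covering the gradients.* Fix $K$ and $\varepsilon>0$. For each $m<n$, cover $G_m$ by countably many closed balls with centers on the unit sphere and radii at most $1$, called balls of type $m$. List all these balls with a single index $i$, and denote their centers, radii and types by $d^i$, $r_i$ and $m(i)$. The covers can be chosen so that

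$$\sum_ir_i^{m(i)}<\varepsilon.$$

Define

$$D_i:=\mathbb B\cap([0,d^i]+r_i\mathbb B),\qquad\psi_i:=\psi_{D_i},\qquad\nu_i:=\mu\big(\psi_i[m(i)+1],\ \psi[n-m(i)-1]\big).$$

A mixed volume vanishes if the same segment occurs in it twice. Thus, writing $m=m(i)$, (M3) and (2) give

$$\nu_i(\mathbb R^n)\le r_i^{m+1}\operatorname{vol}\mathbb B+(m+1)r_i^m\operatorname{MV}([0,d^i],\mathbb B[n-1])\le(n+1)r_i^m\operatorname{vol}\mathbb B.$$

Therefore the measure $\nu:=\sum_i\nu_i$ satisfies

$$\nu(\mathbb R^n)\le(n+1)\,\varepsilon\operatorname{vol}\mathbb B.\tag{4}$$

*Comparison of $\mu_\psi$ with $\nu$.* Put $\theta:=1/(2K)$. Consider the countably many tuples $I=(i_1,\dots,i_p)$ with $\sum_lm(i_l)<n$. For each of them let $\psi_I:=\sum_l\psi_{i_l}$ and

$$\Gamma_I:=\{(x,y)\in F\times\mathbb R^n\mid y+\theta\,\partial\psi(x)\subset\partial\psi_I(x)\}.$$

Since $0\in\partial\psi(x)$ on $F$, the set $\Gamma_I$ lies in the graph of $\partial\psi_I$, and so it is monotone. Its projection $X_I$ on the first factor is Borel. Indeed, the subdifferential maps are Borel, and the pairs of compact convex sets such that a translate of the first lies in the second form a closed set.

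The sets $X_I$ cover $L_K$. To see this, take $x\in L_K$ and vectors $u_l$ as in (3), and choose a ball $i_l$ of type $k_l$ containing $u_l$. Then

$$\frac12\sum_lu_l+\theta(\mathbb B\cap Q(x))\subset\sum_l[0,u_l]\subset\sum_l(D_{i_l}\cap Q(x)).$$

Changing signs and using (2), we get $x\in X_I$.

Let $X\subset X_I$ be a compact set on which $\partial\psi$ and $\partial\psi_I$ are continuous. Then $\Gamma_I\cap(X\times\mathbb R^n)$ is compact, and Lemma 2, applied to $\theta\psi$, yields

$$\theta^n\mu_\psi(X)\le\mu_{\psi_I}(X).\tag{5}$$

By Lusin's theorem, (5) holds for every Borel set $X\subset X_I$.

By (M1), $\mu_{\psi_I}$ is the sum of $p^n\le n^n$ mixed measures whose arguments are taken from $\psi_{i_1},\dots,\psi_{i_p}$. Since $\sum_lm(i_l)<n$, in each term some $\psi_{i_l}$ occurs at least $m(i_l)+1$ times. Keep $m(i_l)+1$ of these occurrences and replace all the other arguments by $\psi$. All the functions involved vanish on $X\subset F$, so Lemma 1 shows that the term gives $X$ a mass of at most $\nu_{i_l}(X)$. Hence

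$$\theta^n\mu_\psi(X)\le n^n\nu(X)\quad\text{for every Borel set }X\subset X_I.$$

The measure $\nu$ does not depend on $I$. Splitting $\bigcup_IX_I$ into disjoint Borel subsets of the sets $X_I$, and using (4), we conclude that

$$\mu_\psi\Big(\bigcup_IX_I\Big)\le(2Kn)^n(n+1)\,\varepsilon\operatorname{vol}\mathbb B.$$

Since $\varepsilon$ is arbitrary, the proof is complete. □

**Corollary 1** *Suppose that the system is LFM and that $\mathcal H^m(\{a_t,\ t\in U\})=0$ for a positive integer $m$. Let $\rho$ be the rank of $\{a_t,\ t\in V\}$. Then, for almost every $c\in\operatorname{dom}v$:*

(i) $\dim C_c\ge\rho+(n-\rho)/m\ge n/m$.

(ii) *There is an optimal partition $(B,N,Z)$ of $P(c)$, with $|N|\ge(n-\rho)/m$, which is also an optimal partition of $P(z)$ for all $z$ in a neighborhood of $c$ in $C_c$.*

(iii) *If $m=1$, then $P(c)$ has a strongly unique solution and $v$ is linear on a neighborhood of $c$.*

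**Proof:** Fix $V_0\subset V$ indexing a basis of $\operatorname{span}\{a_t,\ t\in V\}$. The weights $1$ on $V_0$, $m$ on $U$ and $n+1$ on $V\setminus V_0$ are admissible. Let $c$ and $x$ be as in Proposition 1. Since $Q(x)=A(x)$, there is $J\subset T(x)\cap U$ such that $J\cup V_0$ indexes a basis of $\operatorname{span}Q(x)$. Then $\dim C_c=\rho+|J|$, and (1) gives $\rho+m|J|\ge n$. This proves (i) and (iii).

Since $c\in\operatorname{rint}A(x)$, we have $c-\varepsilon\sum_{t\in J}a_t\in A(x)$ for small $\varepsilon>0$. So $P(c)$ has an optimal partition $(B,N,Z)$, associated with $x$, such that $J\subset N$. The same partition is optimal for every cost in

$$\Big\{\sum_{t\in N\cup V_0}\lambda_ta_t\ \Big|\ \lambda_t>0\text{ for }t\in N\Big\}.$$

This set contains $c$. It is open in $\operatorname{span}Q(x)$, being the image of an open set under a linear map onto that space. This proves (ii). □

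If the feasible set has interior points, the LFM property can be dispensed with at the price of taking a closure.

**Corollary 2** *Let $m$ be a positive integer. Suppose that $\operatorname{int}F\ne\emptyset$ and that the closure $G$ of $\{a_t/\|a_t\|\mid a_t\ne0\}$ satisfies $\mathcal H^m(G)=0$. Then $\dim C_c\ge n/m$ for almost every $c\in\operatorname{dom}v$.*

**Proof:** All the equality constraints are trivial. Let $E$ be the closure of the set of vectors $(a_t,b_t)/\|(a_t,b_t)\|$ with $a_t\ne0$. The system $\{u'x\ge\beta,\ (u,\beta)\in E\}$ has solution set $F$, and every interior point of $F$ is a Slater point for it. So it is LFM. After rescaling its constraints, their gradients lie in $G\cup\{0\}$. Since $v$ depends only on $F$, Corollary 1 applies. □

The bound also has a purely geometric form.

**Corollary 3** *Let $D\subset\mathbb R^n$ be a compact convex set with interior points, whose extreme points form an $\mathcal H^m$-null set for a positive integer $m$. Then $\mathcal H^{n-1}$-almost every boundary point of $D$ lies in the relative interior of a face of dimension at least $n/m-1$.*

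**Proof:** Assume that $0\in\operatorname{int}D$, and take the constraints $u'x\ge-1$, where $u$ ranges over the extreme points of $D$. Then $-v$ is the gauge of $D$, and $Q(x)$ is the cone generated by the face $\{u\in D\mid u'x=-1\}$. A face is the convex hull of the extreme points that it contains, so the system is LFM. Apply Proposition 1 and Corollary 1, and project radially onto the boundary of $D$. □

The bound on $|N|$ in Corollary 1 does not hold for all optimal partitions. In particular, it is not a consequence of any bound on the number of gradients needed to represent $c$.

**Example 1** Let $\mathbf C$ be the middle-thirds Cantor set. Take $n=3$ and the constraints

$$x_l+sx_3\ge0,\qquad(l,s)\in\{1,2\}\times\mathbf C.$$

There is a Slater point, and Corollary 1 applies with $m=1$. For $1\le\lambda\le3$ one has the classical identity $\mathbf C+\lambda\mathbf C=[0,1+\lambda]$: both sides are the attractor of the contractions $\xi\mapsto(\xi+d)/3$, $d\in\{0,2,2\lambda,2+2\lambda\}$. Hence every $c$ with $0<c_1<c_2<3c_1$ and $0<c_3<c_1+c_2$ is a positive combination of two gradients. All the constraints are active at the origin. So each cost in this open set has an optimal partition with $|N|=2$, although almost all of them have $\dim C_c=3$.

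## 4 Perturbing c: sharpness of the bound

Let $T$ be a compact metric space. We call a system on $T$ *regular* if $V=\emptyset$, the functions $a$ and $b$ are Lipschitz, there is a Slater point, and $F$ is bounded. Regular systems are LFM and have $\operatorname{dom}v=\mathbb R^n$. Hölder data on $[0,1]$ with exponent $\alpha\in\,]0,1]$ are covered by taking the metric $|s-t|^\alpha$. For $1\le p<n$, put

$$S_p:=\{c\in\operatorname{dom}v\setminus\{0\}\mid\dim C_c\le p\}.$$

The next lemma transfers examples to a prescribed index set.

**Lemma 5** *Let $E\subset\mathbb R^{n+1}$ be compact, suppose that the system $\{u'x\ge\beta,\ (u,\beta)\in E\}$ has a Slater point, and let $X$ be a bounded set of its solutions. Suppose that $E$ is a Lipschitz image of a closed set $T_0\subset T$ with $|T\setminus T_0|\ge2n$. Then there is a regular system on $T$ for which every $x\in X$ is feasible and has the same cone $Q(x)$.*

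**Proof:** Take a cube containing $X$ and the Slater point in its interior, and assign its $2n$ inequalities to distinct points of $T\setminus T_0$. This gives Lipschitz data on a closed set $T_1\supset T_0$. Extend them coordinatewise to Lipschitz functions on $T$.

There is a constant $L$ such that $t\mapsto a_t'x-b_t$ is $L$-Lipschitz for every $x$ in the cube. Replace $b_t$ by $b_t-L\operatorname{dist}(t,T_1)$. On the cube, the slack of constraint $t$ is now at least the slack of a nearest index in $T_1$. Thus the Slater point is preserved, and the feasible set is the intersection of the original one with the cube. Finally, $Q(x)$ depends only on the feasible set near $x$. □

**Example 2** Write $n=n_1+\dots+n_p$ with positive integers $n_l$, and split $x$ into blocks $(\eta_l,\xi_l)\in\mathbb R\times\mathbb R^{n_l-1}$. Consider the constraints

$$\eta_l-s'\xi_l\ge-\tfrac12\|s\|^2,\qquad s\in[0,1]^{n_l-1},\quad l=1,\dots,p.$$

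They have a Slater point. If $\xi_l\in[0,1]^{n_l-1}$ and $\eta_l=\frac12\|\xi_l\|^2$ for all $l$, then the slacks are $\frac12\|s-\xi_l\|^2$. Exactly one constraint of each block is active, and

$$Q(x)=\prod_{l=1}^p\mathbb R_+(1,-\xi_l).$$

By Lemma 4, the relative interiors of these cones are linearity cones of dimension $p$. Their union has interior points. Moreover, the weights $n_l$ on the respective blocks are admissible, and (1) holds with equality at these points $x$.

**Proposition 2** *Let $T$ be a compact metric space and $k\ge0$ an integer such that $\mathcal H^{k+1}(T)=0$. If $k\ge1$, assume also that $[0,1]^k$ is a Lipschitz image of $T$. Let $1\le p<n$.*

(i) *If $p(k+1)<n$, then $S_p$ is null for every regular system on $T$.*

(ii) *If $p(k+1)\ge n$, then $S_p$ has interior points for some regular system on $T$.*

**Proof:** Lipschitz maps preserve $\mathcal H^{k+1}$-null sets, so (i) follows from Corollary 1.

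In (ii) we have $k\ge1$, and $n$ is a sum of $p$ integers $n_l$ between $1$ and $k+1$. The coefficient vectors of Example 2 form a Lipschitz image of the union of $p$ small disjoint closed cubes in $[0,1]^k$. Let $T_0$ be the preimage of this union in $T$, and apply Lemma 5 to the bounded set of points considered in Example 2. □

**Corollary 4** *The largest integer which, for every regular system on $T$, bounds $\dim C_c$ from below for almost every $c$ is:*

(i) $\big\lceil n/(1+\lfloor\dim_HT\rfloor)\big\rceil$, *if $T$ is any compact metric space whose Hausdorff dimension is finite and not an integer;*

(ii) $\big\lceil n/(1+\lfloor1/\alpha\rfloor)\big\rceil$, *for $\alpha$-Hölder data on $T=[0,1]$, $0<\alpha\le1$.*

**Proof:** (i) Put $k=\lfloor\dim_HT\rfloor$, so that $\mathcal H^{k+1}(T)=0$. Keleti, Máthé and Zindulka [8, Theorem 1.1] proved that a compact metric space of Hausdorff dimension greater than a positive integer $k$ admits a Lipschitz map onto $[0,1]^k$. So Proposition 2 applies.

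(ii) Put $k=\lfloor1/\alpha\rfloor$. With the metric $|s-t|^\alpha$, the interval has Hausdorff dimension $1/\alpha<k+1$. A $(1/k)$-Hölder Peano curve onto $[0,1]^k$ is Lipschitz for this metric. So Proposition 2 applies again.

In both parts, if the stated value is $n$, its sharpness only requires the existence of a regular system. Since $T$ is infinite, Lemma 5 provides one. □

## 5 Perturbing c: the exceptional set

Proposition 2 decides when $S_p$ must be null. Its Hausdorff dimension behaves differently. We use the mass distribution principle and two other classical facts.

**(D1)** If the fibers of a set $W$ under a linear projection have Hausdorff dimension at least $d$ over a nonempty set of Hausdorff dimension at least $d'$, then $\dim_HW\ge d+d'$ (a consequence of [4, 2.10.25]). In particular, Hausdorff dimension is superadditive on products.

**(D2)** If $Y\subset\mathbb R^p$ is nonempty and compact, then $\dim_H\{s'y\mid y\in Y\}=\min\{1,\dim_HY\}$ for almost every $s\in\mathbb R^p$ [11, Chapter 9].

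Fix $1\le p<n$, and put $q:=n-p$ and $\Omega:=\{0,1\}^{\mathbb N}$. Let $w_1,\dots,w_p:\mathbb N\to\,]0,1]$ be strictly decreasing sequences such that

$$\max_lw_l(i)=2^{-o(i)}\quad\text{as }i\to\infty,\tag{6}$$

and define

$$\tau_l(\omega):=\sum_{i\ge1}\omega_i2^{-i}w_l(i),\qquad\tau^s:=\sum_{l=1}^ps_l\tau_l\quad\text{for }s\in[1,2]^p.$$

Each $\tau_l$ is continuous, and strictly increasing for the lexicographic order of $\Omega$.

**Lemma 6** *Let $\Omega'\subset\Omega$ be obtained by prescribing the digits in the positions $1,4,9,\dots$ Then $\dim_H\tau^s(\Omega')=1$ for every $s\in[1,2]^p$.*

**Proof:** Put $w:=\sum_ls_lw_l$ and $\ell_i:=2^{-i}w(i)$. By (6), $\ell_i=2^{-i-o(i)}$. The sequences with given first $i$ digits are mapped by $\tau^s$ into an interval of length $\ell_i$ whose left endpoint is the corresponding partial sum. If two words of length $i$ first differ in position $h$, their partial sums differ by at least

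$$2^{-h}w(h)-\sum_{j=h+1}^i2^{-j}w(j)\ge2^{-i}w(h)\ge\ell_i.$$

So an interval of length $\ell_i$ meets at most three of these intervals. The image under $\tau^s$ of the uniform probability on $\Omega'$ therefore gives it mass at most $3\cdot2^{-i+\sqrt i}$. The mass distribution principle completes the proof. □

In the following construction, one coordinate of the cost records, in a sparse set of its digits, which $p$ constraints are active together.

**Lemma 7** *Let $Y\subset([0,1]^{q-1})^p$ be nonempty and compact (a point if $q=1$), with projections $Y_1,\dots,Y_p$. Suppose that, for almost every $s\in[1,2]^p$, the set*

$$Y(s):=\Big\{\sum_ls_ly_l\ \Big|\ (y_1,\dots,y_p)\in Y\Big\}$$

*has Hausdorff dimension at least $d$. Then there are an inequality system with a Slater point and a bounded set $X$ of its solutions such that:*

(i) *its coefficient vectors form a compact set $E=\bigcup_{l=1}^pE_l$, where $E_l$ is a Lipschitz image of a subset of $\tau_l(\Omega)\times Y_l$;*

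(ii) *$\dim Q(x)=p$ for all $x\in X$, and $\dim_H\bigcup_{x\in X}\operatorname{rint}Q(x)\ge p+1+d$.*

**Proof:** Every nonempty compact metric space is a continuous image of $\Omega$. So there is a continuous surjection $(f_1,\dots,f_p):\Omega\to Y$ which depends only on the digits in the positions $1,4,9,\dots$

The function $\tau_1\circ\tau_l^{-1}$ is continuous and strictly increasing on $\tau_l(\Omega)$. Extend it affinely across the gaps of this set, and let $\gamma_l$ be a primitive of the extension. Then $\gamma_l$ is strictly convex and Lipschitz on $\operatorname{conv}\tau_l(\Omega)$, and its derivative at $\tau_l(\omega)$ is $\tau_1(\omega)$.

For $x=(\eta,\xi,\zeta)\in\mathbb R^p\times\mathbb R\times\mathbb R^{q-1}$, take the constraints

$$\eta_l+\tau_l(\omega)\xi+f_l(\omega)'\zeta\ge-\gamma_l(\tau_l(\omega)),\qquad l=1,\dots,p,\quad\omega\in\Omega.$$

They satisfy (i), and large values of the $\eta_l$ give a Slater point. In particular, the system is LFM.

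Let $X$ consist of the points $x^\omega$, $\omega\in\Omega$, given by

$$\xi=-\tau_1(\omega),\qquad\zeta=0,\qquad\eta_l=\tau_1(\omega)\tau_l(\omega)-\gamma_l(\tau_l(\omega)).$$

At $x^\omega$, the slack of constraint $(l,\tilde\omega)$ is the difference, at the point $\tau_l(\tilde\omega)$, between $\gamma_l$ and its tangent at $\tau_l(\omega)$. So $x^\omega$ is feasible, and its active constraints are exactly $(1,\omega),\dots,(p,\omega)$. Their gradients are linearly independent. Hence $\dim Q(x^\omega)=p$, and the union in (ii) contains

$$W:=\Big\{\Big(s,\ \tau^s(\omega),\ \sum_ls_lf_l(\omega)\Big)\ \Big|\ s\in[1,2]^p,\ \omega\in\Omega\Big\}.$$

Fix $s$ and a value $y\in Y(s)$ of the last component. The corresponding fiber of $W$ contains a set $\tau^s(\Omega')$ as in Lemma 6, so it has dimension $1$. Two applications of (D1) give $\dim_HW\ge p+1+d$. □

**Proposition 3** *Let $0<\alpha<1$ and $1\le p<n$. Every regular system with $\alpha$-Hölder data on $[0,1]$ satisfies*

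$$\dim_HS_p\le\min\{n,\ p(1+1/\alpha)\}.$$

*For every $\delta$ with $1\le\delta<1/\alpha$, some such system satisfies $\dim_HS_p\ge\min\{n,\ p(1+\delta)\}$.*

**Proof:** Let $c\in S_p$ and let $x$ solve $P(c)$. By the LFM property and Carathéodory's theorem, $c$ is a positive combination of linearly independent gradients active at $x$. All the positive combinations of these gradients form a relatively open convex cone on which $v$ is linear, so there are at most $p$ of them. Since $a([0,1])$ has upper box dimension at most $1/\alpha$, the upper bound follows.

For the lower bound, take $w_1(i)=1/i$ and $w_l(i)=2^{-i^2}$ for $l\ge2$. Then (6) holds. For $l\ge2$ and every $i$, the set $\tau_l(\Omega)$ is covered by $2^i$ intervals of length $2^{-i^2}$, so its box dimension is zero.

If $q=1$, apply Lemma 7 with $d=0$. If $q\ge2$, choose compact sets $R_l\subset[0,1]$ whose Hausdorff and box dimensions both equal

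$$\min\Big\{1,\frac{\delta-1}{q-1}\Big\}\ \text{ for }l=1,\qquad\min\Big\{1,\frac{\delta}{q-1}\Big\}\ \text{ for }l\ge2.$$

Points, self-similar Cantor sets and intervals suffice for this. Put $Y:=\prod_lR_l^{q-1}$. By (D1) and (D2), for almost every $s$,

$$\dim_H\sum_ls_lR_l\ge\min\Big\{1,\frac{p\delta-1}{q-1}\Big\}.$$

Since $Y(s)=(\sum_ls_lR_l)^{q-1}$, Lemma 7 applies with $d=\min\{q-1,\ p\delta-1\}$. In both cases $p+1+d=\min\{n,\ p(1+\delta)\}$, and $E$ has upper box dimension at most $\delta<1/\alpha$.

By Lemmas 4 and 5, it remains to represent $E$ as an $\alpha$-Hölder image of a closed subset of $[0,1/2]$. We recall the standard argument. Consider the half-open dyadic cubes $\Delta$ of side at most $1$ which meet $E$. The bound on the box dimension gives $\sum_\Delta\operatorname{side}(\Delta)^{1/\alpha}<\infty$. Order $E$ lexicographically by the nested cubes containing its points. Let $h(y)$ be the sum of $\operatorname{side}(\Delta)^{1/\alpha}$ over the cubes such that all of $E\cap\Delta$ strictly precedes $y$.

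If $y$ precedes $\tilde y$ and $\Delta$ is the largest of these cubes containing $y$ but not $\tilde y$, then

$$h(\tilde y)-h(y)\ge\operatorname{side}(\Delta)^{1/\alpha},\qquad\|\tilde y-y\|\le M\operatorname{side}(\Delta),$$

where $M$ depends only on $n$ and $E$. So $h^{-1}$ is $\alpha$-Hölder on the bounded set $h(E)$. Extend it to the closure and rescale. □

In particular, if

$$p(1+\lfloor1/\alpha\rfloor)<n<p(1+1/\alpha),$$

then $S_p$ is null for all regular $\alpha$-Hölder systems on $[0,1]$, but it has Hausdorff dimension $n$ for some of them. This can happen even for zero-dimensional index sets.

**Proposition 4** *For every $n\ge3$ there are a compact metric space $T$ with $\dim_HT=0$ and a regular system on $T$ such that $\dim C_c=n$ for almost every $c$, whereas $\dim_HS_2=n$.*

**Proof:** Take $p=2$ and $i_j:=2^{3^j}$, $j\ge0$. For $l=1,2$, put

$$w_l(i):=i^{-1}2^{-e_l(i)},\qquad e_l(i):=\max\{i_j^2\mid i_j\le i,\ j\equiv l\ (\mathrm{mod}\ 2)\},$$

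where the maximum of the empty set is $0$. If $j\ge1$ and $i_j\le i<i_{j+1}$, one of the numbers $e_l(i)$ equals $i_{j-1}^2\le i^{2/3}$. So (6) holds. On the other hand, for each $l$ and infinitely many $i$, the set $\tau_l(\Omega)^q$ is covered by $2^{qi}$ cubes of side $2^{-i^2}$. Hence it has Hausdorff dimension zero.

Let $Y$ consist of the pairs

$$\Big(\big(\tau_1(\omega^r)\big)_{r=1}^{q-1},\ \big(\tau_2(\omega^r)\big)_{r=1}^{q-1}\Big),\qquad\omega^1,\dots,\omega^{q-1}\in\Omega.$$

Then $Y(s)=\tau^s(\Omega)^{q-1}$ has dimension $q-1$, by Lemma 6 and (D1). Lemma 7 gives a coefficient set $E$ with $\dim_HE=0$, and two-dimensional linearity cones whose union has dimension $2+1+(q-1)=n$.

Let $T$ be the union of $E$ and $2n$ further points of $\mathbb R^{n+1}$, and apply Lemma 5. The assertion about almost every $c$ follows from Corollary 1 with $m=1$. □

## 6 Perturbing b

For perturbations of the right-hand side, an index set of small Hausdorff dimension does not force any linearity.

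**Example 3** Let $T\subset[0,1]$ be any Cantor set, possibly of Hausdorff dimension zero, and let $\pi$ be a probability measure on $T$ without atoms. The function $g(t):=\int_0^t\pi([0,s])\,ds$, extended by zero to $t<0$, is convex, Lipschitz and differentiable. Consider the problem in one variable

$$\text{Inf }x\quad\text{s.t.}\quad x\ge-g(t)+\theta t,\quad t\in T,$$

whose right-hand side is perturbed in a fixed direction by the amount $\theta\in\,]0,1[$.

The smallest $t$ with $\pi([0,t])=\theta$ belongs to $T$, and it maximizes $\theta t-g(t)$ on $\mathbb R$. So the optimal value is $g^*(\theta)$. It is strictly convex on $]0,1[$ because $g$ is differentiable. Its derivative, where it exists, takes values in $T$, which contains no interval. Thus the optimal value is neither linear nor quadratic on any interval. By [7, Corollary 3], no two values of $\theta$ share an optimal partition.

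## 7 Conclusions

The results show how much linearity the two partitions of [7] can be guaranteed to provide.

1. For an LFM system whose gradients form an $\mathcal H^m$-null set, with $m$ a positive integer, almost every cost in $\operatorname{dom}v$ has a linearity cone of dimension at least $n/m$. A single optimal partition certifies linearity on a neighborhood in that cone, although other optimal partitions of the same problem may certify less.

2. For regular systems, the resulting bound is best possible on every compact metric space of finite non-integer Hausdorff dimension, and for every Hölder exponent on an interval. It is a step function of the dimension or of the exponent.

3. "Almost every" cannot in general be strengthened to "outside a set of dimension less than $n$". For regular $\alpha$-Hölder systems on an interval, $0<\alpha<1$, the supremum of $\dim_HS_p$ is $\min\{n,p(1+1/\alpha)\}$, with no rounding. No counterpart of the lower bound holds for right-hand-side perturbations.

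Two cases are not settled here. The first is the best bound for index sets of integer dimension $k$ which have positive $\mathcal H^k$-measure but no Lipschitz map onto $[0,1]^k$. The second is the largest possible dimension of $S_p$ when the index set has box dimension less than one.
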